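# Embedding subsets of the sphere in an arbitrary normed space: the dependence on ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0<\varepsilon<1/2$ and $\log n\ge C\varepsilon^{-1}\log^2(1/\varepsilon)$. We show that a set $T$ of Euclidean unit vectors can be mapped linearly into any real $n$-dimensional normed space, with all norms in $[1-\varepsilon,1+\varepsilon]$, if $\log|T|\le c\sqrt\varepsilon\log n$, or if the square of its Gaussian width is at most $c\varepsilon\log n/\log(1/\varepsilon)$. The earlier bounds were $c\varepsilon\log n$ and $c\varepsilon^2\log n$, respectively. For small $\varepsilon$, an example shows that the first condition is optimal for linear maps up to the constant, and the second up to a factor of order $\log(1/\varepsilon)$.

## 1 Introduction

Say that a nonempty set $T\subset S^{m-1}$ *$\varepsilon$-embeds* into a real normed space $X$ if some linear map $A:\mathbb R^m\to X$ satisfies
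$$1-\varepsilon\le\|At\|\le1+\varepsilon\qquad(t\in T).$$
We write $g$ for a standard Gaussian variable, $G$ for a standard Gaussian vector, and $c,C$ for positive universal constants which may change from line to line. Put
$$\|a\|_T=\sup_{t\in T}|\langle a,t\rangle|,\qquad w(T)=\mathbb E\|G\|_T,$$
$$E(X)=\sup\{\mathbb E\|uG\|:\ k\in\mathbb N,\ u:\ell_2^k\to X,\ \|u\|\le1\}.$$
The second main theorem of Schechtman's paper [Sc] is the following.

**Theorem 1** *If $w(T)\le c\varepsilon E(X)$, then $T$ $\varepsilon$-embeds into $X$.*

It contains Milman's form [Mi] of Dvoretzky's theorem [Dv]. It also contains the Johnson–Lindenstrauss lemma [JL] and its version for sets of small width [Go], [KMe]. Our concern is with what can be guaranteed when only the dimension $n$ of $X$ is known. Since $E(X)\ge c\sqrt{\log n}$, Theorem 1 gives the sufficient condition
$$w(T)^2\le c\,\varepsilon^2\log n.\tag{1}$$

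For the whole sphere $T=S^{k-1}$, where $w(T)^2$ is of order $k$, much more is known. The first main theorem of [Sc] replaces $\varepsilon^2$ by $\varepsilon/\log^2(1/\varepsilon)$ in this case, and Paouris and Valettas [PV] removed one logarithm. Recently Klartag and Moshe [KMo] proved that $n\ge(C/\varepsilon)^{(k+1)/2}\log(1/\varepsilon)$ suffices. Applying their theorem to a general set, after a reduction to dimension $Cw(T)^2/\varepsilon^2$, does not improve on (1).

For finite sets, the best result we know of follows from the deviation inequality [PV, Theorem 1.5] and a union bound.

**Theorem 2** *If $|T|\le cn^{c\varepsilon}$, then $T$ $\varepsilon$-embeds into every $n$-dimensional normed space.*

Section 2 improves the power of $\varepsilon$ in both (1) and Theorem 2.

**Theorem 3 (First Main Theorem)** *Let $0<\varepsilon<1/2$ and $\log n\ge C\varepsilon^{-1}\log^2(1/\varepsilon)$. A set $T\subset S^{m-1}$ $\varepsilon$-embeds into every $n$-dimensional normed space provided that*
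$$\text{(a)}\quad\log|T|\le c\sqrt\varepsilon\,\log n\qquad\text{or}\qquad\text{(b)}\quad w(T)^2\le\frac{c\,\varepsilon}{\log(1/\varepsilon)}\log n.$$

Part (b) extends to all sets the passage from $\varepsilon^2$ to $\varepsilon$ which [Sc] made for spheres. Up to constants, the restriction on $n$ holds whenever (1), or the first main theorem of [Sc], has any content. Theorem 2 applies to slightly smaller $n$ as well, and for spheres [KMo] remains much stronger than (b).

Part (a) is beyond the reach of a matrix with independent standard Gaussian entries. For $X=\ell_\infty^n$ such a matrix typically fails already on $n^{C\varepsilon}$ orthonormal vectors; see [PV, (1.5)]. Section 3 shows that the square root in (a) is the true dependence.

**Theorem 4 (Second Main Theorem)** *There is $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $\log n\ge\varepsilon^{-1}\log(1/\varepsilon)$, then there are an $n$-dimensional normed space $X$ and a finite set $T$ of Euclidean unit vectors such that*
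$$\log|T|\le C\sqrt\varepsilon\,\log n,\qquad w(T)^2\le C\varepsilon\log n,$$
*and $T$ does not $\varepsilon$-embed into $X$.*

Suppose that $\varepsilon<\varepsilon_0$ and $\log N\ge C\varepsilon^{-1/2}\log^2(1/\varepsilon)$. The two theorems show that the least $n$ for which every set of $N$ unit vectors $\varepsilon$-embeds into every $n$-dimensional normed space lies between
$$N^{c/\sqrt\varepsilon}\quad\text{and}\quad N^{C/\sqrt\varepsilon}.$$

## 2 The dependence on ε for general subsets

Our embedding has the form $At=\sum_j\langle a_j,t\rangle y_j$, with independent bounded random vectors $a_j$. Lemma 1 chooses their law so that the marginals in the directions of $T$ nearly coincide. Lemma 4 chooses $y_j\in X$ so that the norm of a sum with these coefficients is concentrated.

Coordinates with nearly the same distribution in every direction were used for spaces with a symmetric basis in [BL]. The division into cases according to the size of $E(X)$, and the use of the $\ell_\infty$ structure of Alon and Milman [AM] when $E(X)$ is small, come from [Sc].

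**Lemma 1** *Let $\varepsilon>0$ be sufficiently small and $1/\varepsilon\le p_0\le p_*$. Let $\Delta:[p_0,\infty)\to(0,\infty)$ be nonincreasing, with $p\Delta(p)$ nondecreasing and $\Delta(p_*)=\varepsilon$. Assume that $T\subset S^{m-1}$ satisfies*
$$\mathbb E\|G\|_T^p\le e^{p\Delta(p)}\,\mathbb E|g|^p\qquad(p\ge p_0).\tag{2}$$
*Then there is a symmetric random vector $a$ with $\|a\|_T\le1$ such that, for all $s,t\in T$,*
$$P(|\langle a,s\rangle|>u)\le P(|\langle a,t\rangle|>e^{-5\varepsilon}u)\qquad(u\ge e^{-p_0}),\tag{3}$$
$$P(|\langle a,t\rangle|>e^{-4\varepsilon})\ge q,\qquad\text{where}\quad\log\frac1q=Cp_0+\frac C\varepsilon\int_{p_0}^{2p_*}\Delta(p)^2\,dp.\tag{4}$$

**Proof:** We glue together truncations of rotation invariant measures whose marginals have power tails, with slowly increasing exponents.

*The profile.* Define $\delta_j=\Delta(p_j)$ and $p_{j+1}=(1+\varepsilon/\delta_j)p_j$. Let $J$ be the last index with $p_J\le p_*$. For $j\le J$ the assumptions give
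$$\delta_j\ge\varepsilon,\qquad p_{j+1}\le2p_j,\qquad\delta_j/2\le\delta_{j+1}\le\delta_j.$$
In particular $\delta_J\le2\varepsilon$. Put $z_0=4+\frac12\log p_0$ and $z_{j+1}=z_j+4\delta_j$.

Let $\ell_0(z)=p_0z-\log\mathbb E|g|^{p_0}$. For $1\le j\le J$, let $\ell_j$ be the affine function of slope $p_j$ that agrees with $\ell_{j-1}$ at $z_j$. The function $\Psi=\max_{j\le J}\ell_j$ equals $\ell_j$ on $[z_j,z_{j+1}]$, and $\Psi(z+\varepsilon)\ge\Psi(z)+1$ for all $z$.

Let $V_j=[z_j-\delta_j,\,z_{j+1}+2\delta_j)$, with the left endpoint replaced by $-\infty$ when $j=0$. No point lies in more than three of these intervals. We claim that
$$\ell_j(z)\ge\Psi(z-2\varepsilon)\qquad(z\in V_j).\tag{5}$$
If $j<J$ and $z=z_{j+1}+h$ with $0\le h\le2\delta_j$, then $\ell_j(z)=\Psi(z_{j+1}+hp_j/p_{j+1})$, and $h(1-p_j/p_{j+1})\le2\varepsilon$. If $j>0$ and $z=z_j-h$ with $0\le h\le\delta_j$, then $\ell_j(z)=\Psi(z_j-hp_j/p_{j-1})$, and $h(p_j/p_{j-1}-1)\le\varepsilon$. At all other points of $V_j$ we have $\ell_j=\Psi$. This proves (5).

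*The measure.* For $0\le j\le J$ define a measure on $\mathbb R^m$ by
$$\nu_j(B)=\frac{e^{-\ell_j(0)}}{\mathbb E|g|^{p_j}}\int_0^\infty P(xG\in B)\,p_jx^{-p_j-1}\,dx.$$
By Fubini's theorem and (2), for $t\in T$,
$$\nu_j\{|\langle a,t\rangle|>e^z\}=e^{-\ell_j(z)},\qquad\nu_j\{\|a\|_T>e^z\}\le e^{-\ell_j(z-\delta_j)}.\tag{6}$$
Integrating only over $x\ge1$ in the definition of $\nu_0$ gives a probability measure $\bar\nu\le\nu_0$. It is the law of $\zeta G$, where $\zeta$ is independent of $G$ and $P(\zeta>x)=x^{-p_0}$ for $x\ge1$.

Let $\mu_0$ be the restriction of $\bar\nu$ to $\{\log\|a\|_T\le z_1+2\delta_0\}$. For $1\le j\le J$, let $\mu_j$ be the restriction of $\nu_j$ to $\{z_j<\log\|a\|_T\le z_{j+1}+2\delta_j\}$. Set
$$\mu=\sum_{j=0}^J\mu_j,\qquad\tau_t(z)=\mu\{|\langle a,t\rangle|>e^z\}.$$
The measure $\mu$ is symmetric and is carried by $\{\log\|a\|_T\le z^*\}$, where $z^*=z_{J+1}+4\varepsilon$. We shall prove that
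$$\tau_s(z)\le\tau_t(z-5\varepsilon)\qquad(s,t\in T,\ z\ge-p_0).\tag{7}$$

*Large values.* If $V_j$ lies to the left of $z$, then $\mu_j$ contributes nothing to $\tau_s(z)$. If $z\in V_j$, it contributes at most $e^{-\Psi(z-2\varepsilon)}$, by (5) and (6). For the remaining indices we use
$$\mu_j(\mathbb R^m)\le e^{-\Psi(z_j-\delta_j-2\varepsilon)}\qquad(j\ge1),\tag{8}$$
which also follows from (5) and (6). These bounds decrease by a factor of at least $e^4$ from one index to the next. Hence, for all $z$,
$$\tau_s(z)\le5e^{-\Psi(z-2\varepsilon)}\le e^{-\Psi(z-4\varepsilon)}.\tag{9}$$

For a lower bound, let $\bar\tau(z)=P(\zeta|g|>e^z)=\mathbb E\min(1,|g|^{p_0}e^{-p_0z})$. For $z\ge z_0-2$,
$$\bar\tau(z)\ge e^{-p_0z}\,\mathbb E\big(|g|^{p_0}-e^{-2z}|g|^{p_0+2}\big)=\big(1-(p_0+1)e^{-2z}\big)e^{-\ell_0(z)}\ge0.9\,e^{-\ell_0(z)}.\tag{10}$$
The upper truncation in $\mu_j$ removes mass at most $e^{-\ell_j(z_{j+1}+\delta_j)}$, which is at most $e^{-1}e^{-\ell_j(z)}$ when $z\le z_{j+1}$. The lower truncation does not affect $\{|\langle a,t\rangle|>e^z\}$ when $z\ge z_j$. Thus (6) and (10) give
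$$\tau_t(z)\ge\tfrac12e^{-\Psi(z)}\ge e^{-\Psi(z+\varepsilon)}\qquad(z_0-2\le z\le z_{J+1}).\tag{11}$$
Now (9) and (11) imply (7) for $z_0-1\le z<z^*$. For $z\ge z^*$ the left side of (7) vanishes.

*Small values.* Put $\beta=e^{-\Psi(z_0)}$, so that $e^{-Cp_0}\le\beta\le e^{-4p_0}$. By (6) and (8), $\mu$ is obtained from $\bar\nu$ by removing mass at most $\beta$ and adding mass at most $2\beta$. It therefore suffices to check that
$$\omega(z):=\bar\tau(z-5\varepsilon)-\bar\tau(z)\ge3\beta\qquad(-p_0\le z\le z_0-1).$$
The function $\omega$ is the convolution of the indicator of an interval with the densities of $\log\zeta$ and $\log|g|$. All three are log-concave. Hence so is $\omega$, and only the endpoints need checking. By (6) and (10), $\omega(z_0-1)\ge(0.9e^5-1)\beta$. Restricting to the event $\zeta\le2$ gives $\omega(-p_0)\ge c\varepsilon e^{-p_0}$, which exceeds $3\beta$ for small $\varepsilon$. This proves (7).

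Let $e^{z^*}a$ have law $\mu/\mu(\mathbb R^m)$. Then $\|a\|_T\le1$, and (3) follows from (7). By (11), the probability in (4) is at least $\frac14e^{-\Psi(z_{J+1})}$. Finally,
$$\Psi(z_{J+1})=\log\frac1\beta+4\sum_{j=0}^Jp_j\delta_j,\qquad p_j\delta_j=\frac{(p_{j+1}-p_j)\delta_j^2}{\varepsilon}\le\frac4\varepsilon\int_{p_j}^{p_{j+1}}\Delta(p)^2\,dp,$$
which gives (4). ∎

We turn to the vectors $y_j$. Call a finite family $(y_j)_{j\in I}$ in $X$ *admissible* if $\|\sum b_jy_j\|\le\max|b_j|$ for all scalars $b_j$. Equivalently, $\sum|\phi(y_j)|\le\|\phi\|$ for all $\phi\in X^*$.

For the next three lemmas, fix a symmetric random variable $\xi$ taking finitely many values in $[-1,1]$. For $0<\rho\le1$, let $\xi^\rho$ be the product of $\xi$ and an independent $\{0,1\}$-valued variable of mean $\rho$. Given an admissible family, take independent copies $\xi_j^\rho$ and write
$$Z_\rho(I')=\sum_{j\in I'}\xi_j^\rho y_j\quad(I'\subset I),\qquad Z_\rho=Z_\rho(I).$$
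If $\rho\le\rho'$, we may obtain $\xi^\rho$ by multiplying $\xi^{\rho'}$ by an independent $\{0,1\}$-valued variable of mean $\rho/\rho'$. By symmetry,
$$\mathbb E(\xi^{\rho'}\mid\xi^\rho)=\xi^\rho.\tag{12}$$
Jensen's inequality shows that, for each $v\in X$, the quantity $\mathbb E\|v+Z_\rho(I')\|$ is nondecreasing in both $\rho$ and $I'$.

**Lemma 2** *Let $K\ge1$, let $\Lambda$ be a positive even integer, and let $\rho\le1/\Lambda$. For every admissible family,*
$$P\Big(\|Z_{\Lambda\rho}\|<\mathbb E\|Z_\rho\|-6\sqrt{K/\Lambda}\Big)<e^{-K}.$$

**Proof:** Give the indices independent uniform colors from $\{1,\dots,\Lambda\}$, independently of the coefficients. Let $Y_i$ be the part of the sum $Z_{\Lambda\rho}$ with color $i$. It has the law of $Z_\rho$.

Suppose that the event in the statement has probability at least $e^{-K}$, and let $Q$ be $P$ conditioned on it. The relative entropy of $Q$ with respect to $P$ is at most $K$. Under $Q$ the coloring is still uniform and independent of the coefficients.

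Reveal the coloring, and then the coefficients one color at a time. By the chain rule, some color $i>\Lambda/2$ contributes at most $2K/\Lambda$ to the relative entropy. Consider any function, bounded by $1$ in absolute value, of the coloring and the coefficients of colors $1,\dots,i$. By Pinsker's inequality, its $Q$-expectation changes by at most $\gamma=2\sqrt{K/\Lambda}$ if the coefficients of color $i$ are replaced by fresh independent copies of $\xi^{\Lambda\rho}$.

Choose functionals $\phi_x$ with $\|\phi_x\|\le1$, $\phi_x(x)=\|x\|$ and $\phi_{-x}=-\phi_x$. After the replacement, $\phi_{Y_i}$ has conditional mean zero. Therefore
$$\mathbb E_Q\|Y_i\|\ge\mathbb E\|Z_\rho\|-\gamma,\qquad|\mathbb E_Q\,\phi_{Y_i}(Y_1+\dots+Y_{i-1})|\le\gamma.$$
The measure $Q$ is invariant under permutations of the colors, so $\mathbb E_Q\phi_{Y_i}(Y_k)$ is the same for all $k\ne i$. As $\Lambda-1\le2(i-1)$, we obtain
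$$\mathbb E_Q\|Z_{\Lambda\rho}\|\ge\mathbb E_Q\,\phi_{Y_i}(Y_1+\dots+Y_\Lambda)\ge\mathbb E\|Z_\rho\|-3\gamma.$$
This contradicts the definition of $Q$. ∎

For upper deviations we use the level $d$ inequality of Keller, Lifshitz and Marcus [KLM, Theorem 1.5], which builds on the global hypercontractivity of [KLLM]. The case we need reads as follows.

*Let $f$ be a $\{0,1\}$-valued function on a finite power of a finite probability space, with mean $\pi>0$. Suppose that, for every $k$, fixing any $k$ coordinates in any way leaves a function of mean at most $e^k\pi$. Then the part $f^{=d}$ of degree $d$ in the Efron–Stein decomposition of $f$ satisfies*
$$\|f^{=d}\|_2^2\le\pi^2\Big(\frac{C\log(1/\pi)}{d}\Big)^d\qquad\Big(1\le d\le\tfrac14\log\tfrac1\pi\Big).\tag{13}$$

To meet the hypothesis we pass to an extremal restriction, a device familiar from the theory of spread families [ALWZ].

**Lemma 3** *Let $K,\Lambda,\rho$ be as in Lemma 2, and suppose that an admissible family satisfies $P(\|Z_\rho\|>u)\ge e^{-K}$. Then there are $S\subset I$ with $|S|\le K$ and $v=\sum_{j\in S}b_jy_j$ with $|b_j|\le1$ such that*
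$$\mathbb E\|v+Z_{\Lambda\rho}(I\setminus S)\|\ge u-C_0\sqrt{K/\Lambda}.$$
*Here $C_0\ge6$ is a universal constant.*

**Proof:** Necessarily $u<1$, so we may assume that $\Lambda/K$ exceeds a large constant. Choose $S$, and possible values $b_j$ of $\xi^\rho$, to maximize
$$e^{-|S|}\,P\big(\|Z_\rho\|>u\ \big|\ \xi_j^\rho=b_j\text{ for }j\in S\big).$$
Let $v=\sum_{j\in S}b_jy_j$. Let $f$ be the indicator of $\{\|v+Z_\rho(I\setminus S)\|>u\}$, and put $\pi=\mathbb Ef$. Comparison with the empty set gives $|S|\le K$ and $\pi\ge e^{-K}$. By maximality, (13) applies to $f$. For $d>\frac14\log(1/\pi)$ we have $\|f^{=d}\|_2^2\le\pi\le e^{4d}\pi^2$. Thus
$$\|f^{=d}\|_2^2\le(CK)^d\pi^2\qquad\text{for all }d\ge1.$$

Couple $\xi^\rho$ and $\xi^{\Lambda\rho}$ as in (12), and consider the operator
$$Uh=\mathbb E\big(h(\xi^\rho)\mid\xi^{\Lambda\rho}\big)=h(0)+\frac{h(\xi^{\Lambda\rho})-h(0)}{\Lambda}.$$
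It preserves constants and means. If $\mathbb Eh(\xi^\rho)=0$, then
$$\|Uh\|_2^2\le\frac{\mathbb E(h(\xi^{\Lambda\rho})-h(0))^2}{\Lambda^2}=\frac{\mathbb E(h(\xi^\rho)-h(0))^2}{\Lambda}=\frac{\|h\|_2^2+h(0)^2}{\Lambda}\le\frac3\Lambda\|h\|_2^2,$$
because $P(\xi^\rho=0)\ge1/2$. The tensor powers of $U$ respect the Efron–Stein decomposition. Hence $\tilde f=\pi^{-1}\mathbb E\big(f\mid(\xi_j^{\Lambda\rho})_{j\notin S}\big)$ satisfies
$$\mathbb E(\tilde f-1)^2\le\sum_{d\ge1}(3CK/\Lambda)^d\le C_0^2K/\Lambda.$$
The variable $Y=\|v+Z_{\Lambda\rho}(I\setminus S)\|$ lies in $[0,1]$, so $\mathbb EY\ge\mathbb E\tilde fY-C_0\sqrt{K/\Lambda}$. By (12) and Jensen's inequality,
$$\mathbb E\tilde fY=\pi^{-1}\mathbb EfY\ge\pi^{-1}\mathbb E\big(f\,\|v+Z_\rho(I\setminus S)\|\big)\ge u.\qquad∎$$

The next lemma is proved by forming blocks, in the spirit of James's argument [Ja], which is also used in [Sc]. Its main feature is that the factor $1/q$ is lost only once, although there are about $\varepsilon^{-1}\log L$ stages.

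**Lemma 4** *Let $0<\varepsilon<1/2$, $K,L\ge2$ and $P(|\xi|=1)\ge q>0$. Suppose that $X$ contains an admissible family of $M$ vectors of norm at least $1/L$, where*
$$\log(qM)\ge\frac C\varepsilon\,\log L\,\log\frac{KL}\varepsilon.\tag{14}$$
*Then there are an admissible family in $X$, a number $0<\rho\le1$ and a number $\alpha\ge1/(2L)$ for which*
$$P\big(\big|\|Z_\rho\|-\alpha\big|>5\varepsilon\alpha\big)\le2e^{-K}.$$

**Proof:** Put $\eta=\varepsilon/(2L)$. Let $\lambda$ be the least even integer with $\lambda\ge C_0\sqrt K/\eta$, and let $\Lambda=\lambda^2$. The errors in Lemmas 2 and 3 are then at most $\eta$. Also $\lambda\ge5/\eta$, $\Lambda\ge K+1$ and $e^{-\Lambda}\le\eta$.

Let $R=\lceil2\varepsilon^{-1}\log(2L)\rceil$, and for $0\le i\le R$ set
$$\rho_i=\Lambda^{2(i-R)},\qquad d_i=\Lambda^{2(R-i)}\lceil\Lambda/q\rceil.$$
By (14), $M\ge2d_0$. Among $d_i$ independent copies of $\xi^{\rho_i}$, at least one has modulus $1$ with probability at least $1-e^{-q\rho_id_i}\ge1-\eta$.

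Define
$$\alpha_i=\sup\ \min_{B\subset I,\ |B|\le d_i}\mathbb E\|Z_{\rho_i}(I\setminus B)\|,$$
where the supremum is over all admissible families in $X$. These numbers are nondecreasing in $i$ and at most $1$. For the given family, conditioning on the moduli of the coefficients and using Jensen's inequality shows that $\alpha_0\ge(1-\eta)/L\ge1/(2L)$. As $(1+\varepsilon)^R\ge2L$, there is $i<R$ with $\alpha_{i+1}\le(1+\varepsilon)\alpha_i$. Put
$$\alpha=\alpha_i,\qquad\rho=\Lambda\rho_i,\qquad\rho'=\Lambda\rho=\rho_{i+1},\qquad d=d_{i+1},\qquad u=\alpha_{i+1}+4\eta.$$
Note that $\eta\le\varepsilon\alpha$ and $u\le(1+5\varepsilon)\alpha$.

Fix an admissible family $(y_j)_{j\in I}$ that attains $\alpha_i$ to within $\eta$. By Lemma 2,
$$P\big(\|Z_\rho(I\setminus B)\|<\alpha-2\eta\big)<e^{-K}\qquad\text{whenever }|B|\le d_i.$$
It remains to find one such $B$ with $P(\|Z_\rho(I\setminus B)\|>u)<e^{-K}$. Suppose that there is none. In particular $u<1$. We shall construct a family which contradicts the definition of $\alpha_{i+1}$.

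Let $D=\Lambda d$. For $k=1,\dots,D$ we define a set $S_k$ of size at most $K$, a vector $v_k$, and weights $c_{kj}\ge0$ with $\sum_jc_{kj}\le1$. At step $k$, put
$$B_k=\bigcup_{h<k}S_h\ \cup\ \Big\{j:\sum_{h<k}c_{hj}\ge1\Big\}.$$
Then $|B_k|\le(K+1)D\le d_i$. Apply Lemma 3 to the family indexed by $I\setminus B_k$. It gives $S_k\subset I\setminus B_k$ and a vector $v_k$ such that, with $I_k=I\setminus(B_k\cup S_k)$,
$$\mathbb E\|v_k+Z_{\rho'}(I_k)\|\ge u-\eta.$$
Let $\phi_k$ be a random norming functional for $v_k+Z_{\rho'}(I_k)$. Set $c_{kj}=\mathbb E|\phi_k(y_j)|$ for $j\in I_k$, and $c_{kj}=0$ otherwise. Admissibility gives $\sum_jc_{kj}\le1$.

The sets $S_k$ are disjoint, and the definition of $B_k$ ensures that $\sum_kc_{kj}\le2$ for every $j$. For every $W\subset I$, monotonicity and testing against $\phi_k$ give
$$\mathbb E\|v_k+Z_{\rho'}(I\setminus W)\|\ge\mathbb E\|v_k+Z_{\rho'}(I_k\setminus W)\|\ge u-\eta-\sum_{j\in W}c_{kj}.\tag{15}$$

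Choose a uniformly random set $H\subset\{1,\dots,D\}$ of size $\lambda d$, and let $W_0=\bigcup_{k\in H}S_k$. Two distinct indices both belong to $H$ with probability at most $1/\Lambda$, and $c_{kj}=0$ for $j\in S_k$. Thus we can fix $H$ so that
$$\sum_{k\in H}\sum_{j\in W_0}c_{kj}\le D/\Lambda=d.$$
The vectors $v_k$, $k\in H$, together with the vectors $y_j$, $j\notin W_0$, form a new admissible family.

Delete any set of at most $d$ members of this family. Let $W$ consist of $W_0$ and the indices of the deleted vectors $y_j$. Then $\sum_{k\in H}\sum_{j\in W}c_{kj}\le3d$. Hence at least
$$\lambda d-d-3d/\eta\ge d$$
of the surviving vectors $v_k$ satisfy $\sum_{j\in W}c_{kj}\le\eta$.

Give all surviving vectors independent coefficients distributed as $\xi^{\rho'}$. With probability at least $1-\eta$, one of the vectors $v_k$ just counted receives a coefficient of modulus $1$. Condition on the moduli of the coefficients of all surviving $v_h$. On this event, averaging over the signs for $h\ne k$ and using (15) shows that the conditional expectation of the norm is at least $u-2\eta$. The deleted set was arbitrary, so
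$$\alpha_{i+1}\ge(1-\eta)(u-2\eta)\ge u-3\eta=\alpha_{i+1}+\eta,$$
a contradiction. ∎

The initial family is supplied by a weak form of the theorem of Alon and Milman [AM]. We include the short selection argument, which follows Talagrand [Ta].

**Lemma 5** *If $n=\dim X$ is sufficiently large, then $X$ contains an admissible family of at least $\sqrt n/4$ vectors of norm at least $c/E(X)$.*

**Proof:** Let $k=\lfloor n/2\rfloor$. The Dvoretzky–Rogers lemma (see [MS]) provides a contraction from $\ell_2^k$ to $X$ which sends the unit vector basis to vectors $x_j$ with $\|x_j\|\ge1/2$. In particular, $\sum|\phi(x_j)|\le\sqrt k$ when $\|\phi\|\le1$.

Let $\theta_j$ be independent $\{0,1\}$-valued variables of mean $1/\sqrt k$, and let $r_j$ be independent random signs. Symmetrization and the contraction principle [LT, Theorem 4.12] give
$$\mathbb E\sup_{\|\phi\|\le1}\sum\theta_j|\phi(x_j)|\le1+2\,\mathbb E\sup_{\|\phi\|\le1}\Big|\sum r_j\theta_j|\phi(x_j)|\Big|\le1+4\,\mathbb E\Big\|\sum r_jx_j\Big\|\le CE(X).$$
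With positive probability, the first supremum is at most $2CE(X)$ and $\sum\theta_j\ge\sqrt k/2$. Divide the selected vectors by $2CE(X)$. ∎

We can now prove Theorem 3, in the following equivalent form.

**Theorem 5** *Let $0<\varepsilon<1/2$ and $T\subset S^{m-1}$. Then $T$ $\varepsilon$-embeds into every normed space $X$ whose dimension $n$ satisfies*
$$\log n\ge C\min\Big\{\frac{\log|T|}{\sqrt\varepsilon},\ \frac{w(T)^2}\varepsilon\log\frac1\varepsilon\Big\}+\frac C\varepsilon\log^2\frac1\varepsilon.\tag{16}$$

**Proof:** It is enough to treat small $\varepsilon$ and to produce a $C\varepsilon$-embedding. We distinguish cases (a) and (b), according to which term attains the minimum.

*The law of the coefficients.* In case (a), let $b=\max\{\log|T|,\varepsilon^{-1/2}\}$. Since $\mathbb E\|G\|_T^p\le|T|\,\mathbb E|g|^p$, Lemma 1 applies with
$$\Delta(p)=b/p,\qquad p_0=b/\sqrt\varepsilon,\qquad p_*=b/\varepsilon.$$
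It gives $\log(1/q)\le Cb/\sqrt\varepsilon$.

In case (b), we first reduce the dimension. Let $\Gamma$ be a $k\times m$ matrix with independent $N(0,1/k)$ entries, where $k=\lceil Cw(T)^2/\varepsilon^2\rceil$. With probability at least $3/4$ we have $\big|\|\Gamma t\|_2-1\big|\le\varepsilon$ for all $t\in T$; see [Go], or the proof of Theorem 1 in [Sc]. Rotation invariance gives $\mathbb Ew(\Gamma T)\le w(T)$. Fix $\Gamma$ with the first property and with $w(\Gamma T)\le2w(T)$. We may replace $T$ by $\{\Gamma t/\|\Gamma t\|_2:t\in T\}$, whose width is at most four times the original one.

Let $b$ be a sufficiently large constant multiple of the square of the original width. We now have $m\le Cb/\varepsilon^2$. The function $\|\cdot\|_T$ is $1$-Lipschitz and its Gaussian median is at most $2w(T)$. By Gaussian isoperimetry, $\|G\|_T$ is stochastically dominated by $2w(T)+|g|$. As $(\mathbb E|g|^p)^{1/p}\ge c\sqrt p$, Lemma 1 applies with
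$$\Delta(p)=\sqrt{b/p},\qquad p_0=b/\varepsilon,\qquad p_*=b/\varepsilon^2.$$
It gives $\log(1/q)\le Cb\,\varepsilon^{-1}\log(1/\varepsilon)$.

In either case, let $a$ be the resulting random vector. Let $F_t:(0,1)\to[0,1]$ be the decreasing rearrangement of $|\langle a,t\rangle|$. By (3),
$$F_s\le\max\{e^{-p_0},\,e^{5\varepsilon}F_t\}\qquad(s,t\in T).$$
Fix $t_0\in T$. Obtain $F$ from $F_{t_0}$ by replacing values below $e^{-p_0}$ by zero, and rounding all other values up to the nearest number $e^{-4\varepsilon i}$, $i=0,1,\dots$. Regard $F$ and $F_t$ as random variables on $(0,1)$, and put $\xi=rF$, with $r$ an independent random sign. Then $\xi$ takes finitely many values, and $P(|\xi|=1)\ge q$ by (4).

For every $t\in T$ we have $|F_t-F|\le C\varepsilon F+Ce^{-p_0}$. So $\langle a,t\rangle$ has the same law as
$$rF_t=\xi+C\varepsilon\kappa\xi+Ce^{-p_0}\kappa'r,\tag{17}$$
where $\kappa,\kappa':(0,1)\to[-1,1]$ depend on $t$.

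*The vectors.* In both cases $w(T)^2\le Cb$. By Theorem 1 we may assume that $E(X)\le C\sqrt b/\varepsilon$. Lemma 5 then gives an admissible family of $M\ge\sqrt n/4$ vectors of norm at least $1/L$, where $L=C\sqrt b/\varepsilon$. Since $p_0\ge\max\{b,1/\varepsilon\}$ and $\varepsilon$ is small, $e^{-p_0}\le\varepsilon/L$.

In case (a) put $T_0=T$. In case (b), give the span of $T$ the norm whose unit ball is the closed convex hull of $T\cup(-T)$. Let $T_0\subset T$ be an $\varepsilon/L$-net of $T$ in this norm, with $|T_0|\le(3L/\varepsilon)^m$. In both cases put $K=2+\log|T_0|$.

Both $K$ and $L$ are bounded by a fixed power of $b/\varepsilon$. Considering separately $b\le1/\varepsilon$ and $b>1/\varepsilon$, we see that the right side of (14) is at most
$$\frac C\varepsilon\log^2\frac b\varepsilon\le\frac{Cb}{\sqrt\varepsilon}+\frac C\varepsilon\log^2\frac1\varepsilon.$$
Thus (14) follows from (16) and our bounds on $q$. Let $(y_j)_{j\in I}$, $\rho$ and $\alpha$ be given by Lemma 4.

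*The embedding.* Take copies $a_j$ of $a$ and $\{0,1\}$-valued variables $\theta_j$ of mean $\rho$, all independent. Define
$$Ax=\frac1\alpha\sum_{j\in I}\theta_j\langle a_j,x\rangle y_j.$$
For fixed $t\in T$, (17) and admissibility show that $\alpha At$ has the same law as
$$Z_\rho+C\varepsilon\sum_j\kappa_j\xi_j^\rho y_j+Y,\qquad\text{where }\|Y\|\le Ce^{-p_0}\le2C\varepsilon\alpha.$$
Apply the contraction principle for tails [LT, Theorem 4.4], conditionally on everything except the signs. It gives
$$P\Big(\Big\|\sum_j\kappa_j\xi_j^\rho y_j\Big\|>2\alpha\Big)\le2P(\|Z_\rho\|>2\alpha)\le4e^{-K}.$$
Hence $\big|\|At\|-1\big|\le C\varepsilon$ outside an event of probability at most $6e^{-K}$. As $6e^{-K}|T_0|<1$, some realization of $A$ satisfies this for all $t\in T_0$.

This finishes case (a). In case (b), for each $t\in T$ choose $t'\in T_0$ within distance $\varepsilon/L$ of $t$ in the norm above. Since $\|a_j\|_T\le1$, we have $|\langle a_j,t-t'\rangle|\le\varepsilon/L$ for all $j$. Therefore $\|At-At'\|\le\varepsilon/(\alpha L)\le2\varepsilon$. ∎

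Applying part (a) of Theorem 3 to the normalized differences of a finite set gives a statement of Johnson–Lindenstrauss type.

**Corollary 1** *Let $0<\varepsilon<1/2$ and $\log N\ge\varepsilon^{-1/2}\log^2(1/\varepsilon)$. Every $N$-point subset of a Hilbert space embeds with distortion at most $1+\varepsilon$ into every normed space of dimension at least $N^{C/\sqrt\varepsilon}$.*

## 3 Subsets that do not embed

Let $\sigma>0$ be small and $m\ge2$, and let $e_0,\dots,e_m$ be orthonormal. Our set $T$ consists of the unit vectors $t_0$, $t_i$ and $t_{ij}$ in the directions of
$$e_0,\qquad e_0+\sqrt\sigma\,e_i,\qquad e_0+\sqrt\sigma\,(e_i+e_j)\qquad(1\le i,j\le m),$$
respectively. The case $i=j$ is included. The next lemma bounds a functional on the vectors $t_i$ in terms of its values on the rest of $T$, with a gain of order $\sigma^2$ in the exponent.

**Lemma 6** *There is a universal constant $C_1$ such that the following holds for all sufficiently small $\sigma$. Let $p>0$, $m\ge e^{C_1p\sigma}$ and $\kappa=1+\sigma^2/4$. If $f$ is a linear functional with $|f|\le1$ on $T$, then*
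$$\frac1m\sum_{i=1}^me^{\kappa pf(t_i)^4}\le2(1+\log m)\,Y(f),$$
*where*
$$Y(f)=e^{pf(t_0)^4}+\frac1m\sum_ie^{pf(t_{ii})^4}+\frac1{m^2}\sum_{i\ne j}e^{pf(t_{ij})^4}.$$

**Proof:** We have
$$\sqrt{1+\sigma}\,(t_i+t_j)=t_0+\sqrt s\;t_{ij},$$
where $s=1+2\sigma$ if $i\ne j$, and $s=1+4\sigma$ if $i=j$. Hölder's inequality gives
$$2\cdot\frac{8(1+\sigma)^2}{(1+s^{2/3})^3}\Big(\frac{f(t_i)+f(t_j)}2\Big)^4\le f(t_0)^4+f(t_{ij})^4.$$
The first fraction equals $1+\sigma^2/3+O(\sigma^3)$ if $i\ne j$, and $1+O(\sigma)$ if $i=j$. Consequently
$$2\kappa\min\{f(t_i)^4,f(t_j)^4\}\le f(t_0)^4+f(t_{ij})^4\qquad(i\ne j,\ f(t_i)f(t_j)\ge0),\tag{18}$$
$$2\kappa f(t_i)^4\le f(t_0)^4+f(t_{ii})^4+C_1\sigma.\tag{19}$$

List the numbers $e^{\kappa pf(t_i)^4}$ for which $f(t_i)\ge0$ as $\beta_1\ge\beta_2\ge\cdots$. For $l\ge2$, apply (18) to the ordered pairs among the first $l$ indices of the list. This gives
$$l(l-1)\beta_l^2\le e^{pf(t_0)^4}\sum_{i\ne j}e^{pf(t_{ij})^4}\le\tfrac14m^2Y(f)^2.$$
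By (19) and the assumption on $m$,
$$\beta_1^2\le m\,e^{pf(t_0)^4}\sum_ie^{pf(t_{ii})^4}\le m^2Y(f)^2.$$
Thus $\beta_l\le mY(f)/l$ for every $l$. Sum over $l$, and treat the indices with $f(t_i)<0$ in the same way. ∎

**Proof of Theorem 4:** Put $p=2\log n$, $\sigma=7\sqrt\varepsilon$ and $m=\lceil e^{C_1p\sigma}\rceil$. Since $\varepsilon\log n\ge1$, the set $T$ above satisfies
$$\log|T|\le C\sqrt\varepsilon\log n,\qquad w(T)\le1+C\sqrt{\sigma\log m}\le C\sqrt{\varepsilon\log n}.$$
Let $X$ be $\mathbb R^n$ with the Orlicz norm whose unit ball is
$$\Big\{x:\ \frac1n\sum_{k=1}^ne^{px_k^4}\le n\Big\}.$$
This ball is contained in $[-1,1]^n$.

Suppose that $T$ $\varepsilon$-embeds into $X$. After rescaling, we have a linear map $A=(f_1,\dots,f_n)$ with
$$\gamma\le\|At\|\le1\quad(t\in T),\qquad\gamma=\frac{1-\varepsilon}{1+\varepsilon}.$$
The upper bound shows that $|f_k|\le1$ on $T$ and that $\frac1n\sum_kY(f_k)\le3n$. Averaging Lemma 6 over $k$, we find $i$ such that $x=At_i$ satisfies
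$$\frac1n\sum_{k=1}^ne^{\kappa px_k^4}\le6n(1+\log m).$$
On the other hand, $\|x/\gamma\|\ge1$. Also $\kappa\gamma^4=1+\frac{17}4\varepsilon+O(\varepsilon^2)\ge1+\varepsilon$. By Jensen's inequality,
$$\frac1n\sum_{k=1}^ne^{\kappa px_k^4}\ge\Big(\frac1n\sum_{k=1}^ne^{p(x_k/\gamma)^4}\Big)^{\kappa\gamma^4}\ge n^{1+\varepsilon}.$$
Write $h=\varepsilon\log n$, so that $h\ge\log(1/\varepsilon)$. The last two estimates yield
$$e^h\le6(1+\log m)\le\frac{Ch}{\sqrt\varepsilon}\le Che^{h/2}.$$
This is impossible if $\varepsilon_0$ is small enough. ∎

**Remark 1** We do not know whether the factor $\log(1/\varepsilon)$ in Theorem 3(b) is necessary. Also, the proof of Theorem 4 uses linearity, so it does not decide whether nonlinear maps can improve the exponent in Corollary 1.
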